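# A Short Convergence Proof for the Multistep Hybrid Extragradient Method without an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Ceng, Ansari, and Pang proved that a multistep hybrid extragradient method converges strongly to the solution of a triple hierarchical variational inequality in a Hilbert space. Besides conditions on the parameters and the boundedness of $\{Sx_n\}$, they assume a Hölder error bound and the rate condition $\|x_{n+1}-x_n\|+\|x_n-z_n\|=o(\lambda_n^2)$ on the iterates. We give a short, self-contained proof of their theorem. The rate condition forces every solution of the middle problem to solve the same variational inequality on the whole underlying set. The one difficult term in the convergence analysis therefore has a favorable sign, and the error bound is unnecessary. We retain the boundedness assumption and a weaker rate condition, namely $\|x_{n+1}-x_n\|\to0$ and $\|x_{n+1}-z_n\|=o(\lambda_n)$.

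## 1. Introduction and Formulations

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $P_C$ be the metric projection onto $C$. The set of weak cluster points of a sequence $\{x_n\}$ is written $\omega_w(x_n)$. For $K\subset C$ and $M:C\to\mathcal H$, put

$$
\mathrm{VI}(K,M)=\{u\in K:\ \langle Mu,v-u\rangle\ge0\ \text{ for all } v\in K\}. \tag{1}
$$

A variational inequality is called hierarchical when $K$ is a fixed point set, as in Moudafi and Maingé [1]. It is called triple hierarchical when $K$ is itself the solution set of a hierarchical problem, as in Ceng, Ansari, and Yao [2]. We work in the setting of Kong, Ceng, Ansari, and Pang [3], and the following assumptions are in force throughout.

- $F:C\to\mathcal H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$.
- $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
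- $A:C\to\mathcal H$ is monotone and $L$-Lipschitzian, with $L>0$.
- $V:C\to\mathcal H$ is a $\rho$-contraction, with $\rho\in[0,1)$, and $S:C\to C$ is nonexpansive.
- $T:C\to C$ is $\zeta$-strictly pseudocontractive, with $\zeta\in[0,1)$; that is,

$$
\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{2}
$$

- The set $\Omega:=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$ is nonempty.

We abbreviate

$$
B=\mu F-\gamma S,\qquad D=\mu F-\gamma V,\qquad \Xi=\mathrm{VI}(\Omega,B). \tag{3}
$$

The triple hierarchical problem and the related system, which are Problems II and III of [3], then read as follows.

**Problem I.** Find $x^*\in\mathrm{VI}(\Xi,D)$.

**Problem II.** Find $x^*\in\mathrm{VI}(\Omega,B)\cap\mathrm{VI}(\Omega,D)$.

The method of [3] combines Korpelevich's extragradient step [4] with the scheme of [2].

**Algorithm I.** Take $\{\alpha_n\}\subset[0,\infty)$, $\{\nu_n\}\subset(0,1/L)$, $\{\gamma_n\}\subset[0,1)$, and $\{\beta_n\},\{\delta_n\},\{\sigma_n\},\{\lambda_n\}\subset(0,1)$. Put $A_n=A+\alpha_nI$ and $U_n=\delta_nV+(1-\delta_n)S$. Starting from any $x_0\in C$, compute

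$$
\begin{aligned}
y_n&=P_C(x_n-\nu_nA_nx_n), & t_n&=P_C(x_n-\nu_nA_ny_n),\\
z_n&=\beta_nx_n+\gamma_nt_n+\sigma_nTt_n, & w_n&=\lambda_n\gamma U_nx_n+(I-\lambda_n\mu F)z_n,\\
x_{n+1}&=P_Cw_n.
\end{aligned} \tag{4}
$$

The main result of [3], Theorem 14, says that $\{x_n\}$ converges strongly to the solution of Problem I. Its hypotheses, listed in full in Corollary 6 below, include the existence of $\bar k,\theta>0$ with

$$
\|x-Tx\|\ge\bar k\,d(x,\Omega)^\theta\quad\forall x\in C,\qquad \lambda_n^{1/\theta}/\delta_n\to0, \tag{5}
$$

and the rate condition

$$
\|x_{n+1}-x_n\|+\|x_n-z_n\|=o(\lambda_n^2). \tag{6}
$$

The difficulty in the proof is the term $\langle Bx^*,x^*-x_{n+1}\rangle$, which needs an upper bound of order $o(\delta_n)$. The relation $x^*\in\Xi$ does not determine its sign, because $x_{n+1}$ need not lie in $\Omega$. In [3] the term is controlled by (5) and a chain of rate estimates for the residuals.

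We show that this term is never positive. The last step of (4) is a perturbed projection step for $B$, of length $\lambda_n$, on the whole of $C$. By (6) it moves the point by only $o(\lambda_n)$, so weak cluster points lie in $\mathrm{VI}(C,B)$ as well as in $\Omega$. Since $I-B$ is nonexpansive, one such point is enough to give $\Xi\subset\mathrm{VI}(C,B)$. In particular, $x^*\in\mathrm{VI}(C,B)$.

The resulting proof differs from that of [3] in the following ways.

(a) The error bound (5) and all the residual rate estimates disappear.

(b) The weak cluster points are located by one elementary lemma, applied to $A$, $I-T$, and $B$. It replaces the argument that [3] imports from another paper in Step 3, and the computation in Step 4 there.

(c) The only facts used without proof are the basic properties of $P_C$, weak compactness, and the Banach contraction principle.

(d) Condition (6) is weakened. Inverse strong monotonicity of $A$, the condition $\alpha_n=o(\lambda_n^2)$, and the bounds on $\liminf\beta_n$ and $\limsup\beta_n$ are not needed.

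The tools are classical, and we reprove them for completeness. Lemma 1(i) is the usual hybrid steepest-descent estimate [5]. Lemma 2 is Minty's argument [6], Lemma 3 is the standard argument for paramonotone operators [7], and Lemma 4 is Xu's lemma [8]. Step 1 below combines Korpelevich's estimate [4] with an inequality of Yao, Liou, and Kang [9]. The recursion (12) is the usual one for viscosity methods [10] and corresponds to (76) in [3].

Related problems and schemes were later studied in [11, 12]. Closest in spirit is the work of Shafiei, Kungurtsev, and Mareček [13] on trilevel optimization in $\mathbb R^n$, where a common minimizer of the two lower levels reduces the hierarchy to an intersection. There the common solution is an assumption. The contribution here is that (6) already implies its existence, and that this makes (5) superfluous. I know of no earlier statement of this observation.

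## 2. Preliminaries

The projection $P_C$ is nonexpansive, and $P_Cw$ is the unique point of $C$ with

$$
\langle w-P_Cw,\ v-P_Cw\rangle\le0,\quad\forall v\in C. \tag{7}
$$

**Lemma 1.** *The following hold.*

(i) *For $\lambda\in[0,1]$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian.*

(ii) *$I-B$ is nonexpansive and $I-D$ is a contraction.*

(iii) *$I-T$ and $B$ are monotone and Lipschitzian, and*

$$
\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle,\quad\forall x,y\in C. \tag{8}
$$

(iv) $\mathrm{Fix}(T)=\mathrm{VI}(C,I-T)$.

*Proof.* Expanding the square gives
$$\|x-y-\mu(Fx-Fy)\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
Since $I-\lambda\mu F=(1-\lambda)I+\lambda(I-\mu F)$, (i) follows. Hence $I-B$ and $I-D$ have Lipschitz constants $1-\tau+\gamma\le1$ and $1-\tau+\gamma\rho<1$, which is (ii).

With $M=I-T$, inequality (2) expands to $(1-\zeta)\|Mx-My\|^2\le2\langle Mx-My,x-y\rangle$. The same expansion for $I-B$, with $\zeta=0$, gives (8). These two inequalities imply (iii). For the nontrivial inclusion in (iv), take $v=Tu$ in (1). $\square$

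**Lemma 2.** *Let $M:C\to\mathcal H$ be monotone and Lipschitzian.*

(i) *A point $u\in C$ lies in $\mathrm{VI}(C,M)$ if and only if $\langle Mv,u-v\rangle\le0$ for all $v\in C$. In particular, $\mathrm{VI}(C,M)$ is closed and convex.*

(ii) *Let $\{u_n\}\subset C$ and $\{r_n\}\subset(0,\infty)$ be bounded, let $e_n\to0$ in $\mathcal H$, and put*
$$u_n'=P_C\big(u_n-r_n(Mu_n+e_n)\big).$$
*If $\|u_n-u_n'\|=o(r_n)$, then $\omega_w(u_n)\subset\mathrm{VI}(C,M)$.*

*Proof.* (i) Necessity follows from monotonicity. For sufficiency, replace $v$ by $u+s(v-u)$, divide by $s$, and let $s\downarrow0$.

(ii) For $v\in C$, monotonicity and (7) give
$$
\langle Mv,u_n-v\rangle\le\langle Mu_n,u_n-v\rangle\le\langle Mu_n,u_n-u_n'\rangle+\Big\langle\frac{u_n-u_n'}{r_n}-e_n,\ u_n'-v\Big\rangle .
$$
The right side tends to $0$. Every weak cluster point of $\{u_n\}$ lies in $C$, so it satisfies the criterion in (i). $\square$

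The next lemma takes the place of the error bound.

**Lemma 3.** *If $\Omega\cap\mathrm{VI}(C,B)\ne\emptyset$, then $\Xi=\Omega\cap\mathrm{VI}(C,B)$, and Problem I has exactly one solution.*

*Proof.* Clearly $\Omega\cap\mathrm{VI}(C,B)\subset\Xi$. Conversely, let $q\in\Xi$, and pick $u\in\Omega\cap\mathrm{VI}(C,B)$. Adding $\langle Bq,u-q\rangle\ge0$ and $\langle Bu,q-u\rangle\ge0$ gives $\langle Bq-Bu,q-u\rangle\le0$, so $Bq=Bu$ by (8). Therefore
$$
\langle Bq,v-q\rangle=\langle Bu,v-u\rangle+\langle Bq,u-q\rangle\ge0,\quad\forall v\in C,
$$
that is, $q\in\mathrm{VI}(C,B)$.

Thus $\Xi=\mathrm{VI}(C,A)\cap\mathrm{VI}(C,I-T)\cap\mathrm{VI}(C,B)$, which is closed and convex by Lemma 2(i). By (7), the solutions of Problem I are the fixed points of the contraction $P_\Xi(I-D):\Xi\to\Xi$, and there is exactly one. $\square$

**Lemma 4.** *Let $a_n,\varepsilon_n\ge0$ and $s_n\in[0,1]$, with $\sum\varepsilon_n<\infty$ and $\sum s_n=\infty$. If $\limsup b_n\le0$ and $a_{n+1}\le(1-s_n)a_n+s_nb_n+\varepsilon_n$ for all large $n$, then $a_n\to0$.*

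*Proof.* Fix $b>0$. For every sufficiently large $m$ and all $n>m$, induction gives
$$a_n\le b+a_m\prod_{j=m}^{n-1}(1-s_j)+\sum_{j=m}^{n-1}\varepsilon_j.$$
Let $n\to\infty$, then $m\to\infty$, and then $b\downarrow0$. $\square$

## 3. Main Results

**Theorem 5.** *Under the assumptions of Section 1, let $\{x_n\}$ be generated by Algorithm I, where*

(C1) $\sum\alpha_n<\infty$;

(C2) $0<\liminf\nu_n\le\limsup\nu_n<1/L$;

(C3) $\beta_n+\gamma_n+\sigma_n=1$ *and* $(\gamma_n+\sigma_n)\zeta\le\gamma_n$ *for all* $n$;

(C4) $\liminf\sigma_n>0$;

(C5) $\lambda_n\to0$, $\delta_n\to0$, *and* $\sum\delta_n\lambda_n=\infty$.

*Suppose that $\{Sx_n\}$ is bounded and that*

$$
\|x_{n+1}-x_n\|\to0,\qquad\|x_{n+1}-z_n\|=o(\lambda_n). \tag{9}
$$

*Then $\Xi=\Omega\cap\mathrm{VI}(C,B)\neq\emptyset$, and $\{x_n\}$ converges strongly to the unique solution of Problem I.*

*Proof.* Let $p\in\Omega$ be arbitrary, and put
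$$
\varepsilon_n=\frac{\alpha_n\|p\|^2}{2L},\qquad R_n=\big(\|x_n-p\|^2+\varepsilon_n\big)^{1/2},\qquad c_n=1-\nu_n(L+\alpha_n).
$$
By (C1), $\sum\varepsilon_n<\infty$. By (C1), (C2), and (C4), there is $c>0$ such that $\sigma_nc_n\ge c$ for all large $n$. We consider only such $n$. Note that $z_n\in C$ by (C3).

*Step 1 (an estimate for $z_n$).* We claim that

$$
\|z_n-p\|^2+c\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)\le R_n^2. \tag{10}
$$

Write $x,y,t$ for $x_n,y_n,t_n$. Applying (7) to the projections that define $t$ and $y$, we get
$$
\begin{aligned}
\|x-p\|^2-\|t-p\|^2-\|x-y\|^2-\|y-t\|^2
&=2\langle x-t,t-p\rangle+2\langle x-y,y-t\rangle\\
&\ge2\nu_n\langle A_ny,t-p\rangle+2\nu_n\langle A_nx,y-t\rangle\\
&=2\nu_n\langle A_ny,y-p\rangle+2\nu_n\langle A_nx-A_ny,y-t\rangle.
\end{aligned}
$$
Since $\langle Ay,y-p\rangle\ge0$ and $\langle y,y-p\rangle\ge-\|p\|^2/4$, the first term in the last line is at least $-\varepsilon_n$. The second is at least $-\nu_n(L+\alpha_n)(\|x-y\|^2+\|y-t\|^2)$. Hence

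$$
\|t-p\|^2+c_n\big(\|x-y\|^2+\|y-t\|^2\big)\le R_n^2. \tag{11}
$$

Next, (2), $Tp=p$, and (C3) give
$$
\begin{aligned}
\|\gamma_n(t-p)+\sigma_n(Tt-p)\|^2
&=(\gamma_n+\sigma_n)\big(\gamma_n\|t-p\|^2+\sigma_n\|Tt-p\|^2\big)-\gamma_n\sigma_n\|t-Tt\|^2\\
&\le(\gamma_n+\sigma_n)^2\|t-p\|^2+\sigma_n\big((\gamma_n+\sigma_n)\zeta-\gamma_n\big)\|t-Tt\|^2\\
&\le(1-\beta_n)^2\|t-p\|^2.
\end{aligned}
$$
By the triangle inequality and convexity of the square, $\|z_n-p\|^2\le\beta_n\|x-p\|^2+(1-\beta_n)\|t-p\|^2$. Together with (11) and $1-\beta_n\ge\sigma_n$, this proves (10).

*Step 2 ($\{x_n\}$ is bounded).* Put $k=\gamma\sup_n\|Sx_n\|+\gamma\|Vp\|+\mu\|Fp\|$, so that $\|\gamma U_nx_n-\mu Fp\|\le\gamma\rho R_n+k$. By Lemma 1(i) and (10),
$$
\|x_{n+1}-p\|\le\|w_n-p\|\le(1-\lambda_n\tau)R_n+\lambda_n(\gamma\rho R_n+k)\le\max\Big\{R_n,\frac{k}{\tau-\gamma\rho}\Big\}.
$$
Thus $m_n=\max\{\|x_n-p\|,\,k/(\tau-\gamma\rho)\}^2$ satisfies $m_{n+1}\le m_n+\varepsilon_n$, and $\{x_n\}$ is bounded. By (10), so are $\{y_n\}$, $\{t_n\}$, and $\{z_n\}$.

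*Step 3 ($\omega_w(x_n)\subset\Omega$).* We have $\|x_{n+1}-z_n\|\le\|w_n-z_n\|=O(\lambda_n)$ and $x_{n+1}-x_n\to0$, so $x_n-z_n\to0$. Then $R_n^2-\|z_n-p\|^2\to0$, and (10) gives $x_n-y_n\to0$ and $y_n-t_n\to0$. In particular, $\{x_n\}$, $\{t_n\}$, and $\{z_n\}$ have the same weak cluster points. Moreover,
$$\sigma_n(Tt_n-t_n)=(z_n-t_n)-\beta_n(x_n-t_n)\to0,$$
so $Tt_n-t_n\to0$ by (C4). Lemma 2(ii) now applies to
$$
y_n=P_C\big(x_n-\nu_n(Ax_n+\alpha_nx_n)\big)\qquad\text{and}\qquad Tt_n=P_C\big(t_n-(I-T)t_n\big).
$$
It yields $\omega_w(x_n)\subset\mathrm{VI}(C,A)\cap\mathrm{VI}(C,I-T)=\Omega$.

*Step 4 ($\omega_w(x_n)\subset\Xi\subset\mathrm{VI}(C,B)$).* The last line of (4) can be written as
$$
x_{n+1}=P_C\big(z_n-\lambda_n(Bz_n+e_n)\big),\qquad e_n=\gamma(Sz_n-Sx_n)+\gamma\delta_n(Sx_n-Vx_n).
$$
Here $e_n\to0$, and $\|x_{n+1}-z_n\|=o(\lambda_n)$ by (9). Lemma 2(ii) and Step 3 give
$$\emptyset\ne\omega_w(x_n)\subset\Omega\cap\mathrm{VI}(C,B).$$
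By Lemma 3, the set on the right is $\Xi$, and Problem I has a unique solution $x^*$.

*Step 5 ($x_n\to x^*$).* Put $G_n=\mu F-\gamma U_n=\delta_nD+(1-\delta_n)B$ and $s_n=\tau(1-\rho)\delta_n\lambda_n\in(0,1)$. Then $w_n-p=h_n-\lambda_nG_np$, where
$$
h_n=(I-\lambda_n\mu F)z_n-(I-\lambda_n\mu F)p+\lambda_n\gamma(U_nx_n-U_np).
$$
The mapping $U_n$ is $(1-(1-\rho)\delta_n)$-Lipschitzian and $\gamma\le\tau$, so Lemma 1(i) and (10) give $\|h_n\|\le(1-s_n)R_n$. By (7),
$$
\|x_{n+1}-p\|^2\le\langle w_n-p,x_{n+1}-p\rangle\le\tfrac12\|h_n\|^2+\tfrac12\|x_{n+1}-p\|^2+\lambda_n\langle G_np,p-x_{n+1}\rangle.
$$
Therefore

$$
\|x_{n+1}-p\|^2\le(1-s_n)\|x_n-p\|^2+2\lambda_n\langle G_np,p-x_{n+1}\rangle+\varepsilon_n. \tag{12}
$$

Take $p=x^*$. Since $x^*\in\mathrm{VI}(C,B)$ and $x_{n+1}\in C$, we have $\langle Bx^*,x^*-x_{n+1}\rangle\le0$. The middle term on the right of (12) is thus at most $s_nb_n$, where
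$$
b_n=\frac{2}{\tau(1-\rho)}\langle Dx^*,x^*-x_{n+1}\rangle.
$$
Choose a subsequence along which $b_n$ tends to its upper limit and $x_{n+1}$ converges weakly. The weak limit lies in $\Xi$ by Step 4, and $x^*\in\mathrm{VI}(\Xi,D)$, so $\limsup b_n\le0$. By (C5) and Lemma 4, $x_n\to x^*$. $\square$

The main theorem of [3] is a special case.

**Corollary 6** ([3, Theorem 14]). *In the setting of Section 1, let $A$ be $1/L$-inverse strongly monotone and let $\Xi\ne\emptyset$. Assume (C1)–(C5), (5), $\alpha_n/\lambda_n^2\to0$, and $0<\liminf\beta_n\le\limsup\beta_n<1$. Let $\{x_n\}$ be generated by Algorithm I, and suppose that $\{Sx_n\}$ is bounded and (6) holds.*

(a) *$\{x_n\}$ converges strongly to the unique solution of Problem I.*

(b) *If $V\equiv0$, the limit is the unique point of $\mathrm{VI}(\Xi,F)$.*

*Proof.* A $1/L$-inverse strongly monotone mapping is monotone and $L$-Lipschitzian, and (6) implies (9). So Theorem 5 gives (a). For (b), note that $D=\mu F$ when $V\equiv0$. $\square$

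The same estimates give the second theorem of [3], which concerns Problem II. The following statement contains [3, Theorem 17], whose part (b) is the case $V\equiv0$.

**Theorem 7.** *In the setting of Section 1, suppose that Problem II has a solution $x^*$. Assume (C1)–(C4), $\liminf\delta_n>0$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$. Let $\{x_n\}$ be generated by Algorithm I. If $\{Sx_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$, then $x_n\to x^*$. In particular, the solution is unique.*

*Proof.* Steps 1–3 and inequality (12) use neither $\delta_n\to0$ nor the second condition in (9), so they remain valid. For $p=x^*$, the middle term on the right of (12) equals $s_nb_n$ with
$$
b_n=\frac2{\tau(1-\rho)}\Big(\langle Dx^*,x^*-x_{n+1}\rangle+\frac{1-\delta_n}{\delta_n}\langle Bx^*,x^*-x_{n+1}\rangle\Big).
$$
Both inner products have nonpositive upper limit, because $\omega_w(x_n)\subset\Omega$ and $x^*$ solves Problem II. The factor $(1-\delta_n)/\delta_n$ is positive and bounded, so $\limsup b_n\le0$. Since $\sum s_n=\infty$, Lemma 4 applies. $\square$

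**Remark 8.** Theorem 5 also shows that (6) is a real restriction. Under the other hypotheses, it can hold only if $\Omega$ meets $\mathrm{VI}(C,B)$. For example, take $C=\mathcal H=\mathbb R$, $F=I$, $\mu=\gamma=L=1$, and $A=T=V=0$, with
$$\alpha_n=0,\quad\nu_n=\tfrac12,\quad\beta_n=\gamma_n=\sigma_n=\tfrac13,\quad\lambda_n=(n+2)^{-1/2},\quad\delta_n=(n+2)^{-1/4}.$$
For every constant mapping $S$, all hypotheses of Corollary 6 other than (6) hold, with $\bar k=\theta=1$. If $S\equiv0$, then $x_{n+1}=\frac23(1-\lambda_n)x_n$, and (6) holds as well. If $S\equiv1$, then $\Omega=\{0\}$ and $\mathrm{VI}(C,B)=\{1\}$, so no starting point satisfies (6) or (9). Thus neither Theorem 5 nor [3, Theorem 14] covers problems in which $\Omega\cap\mathrm{VI}(C,B)$ is empty.
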